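# Nearly Submodular Structure of Matroid Intersection Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Yuan bound the adaptivity gap of robust optimization by $2/\epsilon^2$ when the rewards are $\epsilon$-nearly submodular. We ask what $\epsilon$ is for a standard non-submodular reward in stochastic probing: the size of a largest matching or, more generally, of a largest common independent set of two matroids. Let $r$ be the largest value of the reward. We show that the worst-case value of $1/\epsilon^2$ is $\Theta(\sqrt r)$ when the matroids are linear over a common field, and $r^{1-o(1)}$ when one is binary and the other ternary. Our main result is that for arbitrary matroids it is $\Theta(r/\log\log r)$. All these rewards have adaptivity gap at most $4$.

## 1. Introduction

Adaptive policies are hard to compute and to store, so it is useful to know which rewards have a small adaptivity gap [2][3]. Bradac, Singla and Zuzic [2] prove a constant gap for two classes: monotone submodular functions, and rank functions of matchings and matroid intersections. Tang and Yuan [1] extend the first result to a robust objective and to rewards that lie within a constant factor of a submodular function. This raises the question of whether their class already contains the second one, and if not, how far away it is.

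Approximation of one class of set functions by another is studied in [4][5], with bounds in terms of the size of the ground set. The closest result we know is the limit on cross-monotonic cost sharing for vertex cover in [6], whose argument shows that a factor $\Omega(\sqrt r)$ is necessary for matchings. A factor $r$ trivially suffices for any two matroids. Tensor products [7] are a natural way to do better, but general matroids need not have one [8]. The couplings of [9] always exist, but are not required to be large on common independent sets.

We obtain three results.

- For two matroids that are linear over a common field, the reward is within a factor $\lceil\sqrt r\rceil$ of a submodular function. This is tight up to a factor $2+o(1)$.
- For a binary and a ternary matroid, a factor $r^{1-o(1)}$ can be necessary.
- For arbitrary matroids, a factor $O(r/\log\log r)$ always suffices, and a factor $\Omega(r/\log\log r)$ can be necessary.

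## 2. Preliminaries and Problem Formulation

### 2.1. Submodular Functions and Matroids

We write $X+e$ for $X\cup\{e\}$, and $g(e|X)=g(X+e)-g(X)$. Every non-negative monotone submodular function satisfies
$$\sum_{e\in C}g(e|C-e)\le g(C),\qquad g(X)\le g(Y)+\sum_{e\in X}g(e|Y).\tag{1}$$
Matroids are finite and may have loops and parallel elements. We use one symbol for a matroid and its ground set, and write $\mathrm{rk}$ and $\mathrm{cl}$ for rank and closure. A finite vector space is a matroid whose zero vector is a loop. The direct sum of matroids is denoted by $\sqcup$, and that of vector spaces by $\oplus$.

### 2.2. Items, States and Policies

We use the model of [1]. Each item $e\in E$ has an independent random state $y_e\in O$, revealed when $e$ is picked. The picked items must form a member of a downward-closed family. A reward is a monotone function $f$ on subsets of $\Omega=E\times O$. The expected reward of the item-state pairs collected by a policy $\pi$ is $\mathcal U(\pi,f)$. For a finite family $\mathcal F$ of rewards, $\mathcal U(\pi,\mathcal F)=\min_{f\in\mathcal F}\mathcal U(\pi,f)$.

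### 2.3. $\epsilon$-nearly Submodular Reward Functions

A reward $f$ is *$\epsilon$-nearly submodular* if $\epsilon g\le f\le g/\epsilon$ for some submodular $g$. Let $\kappa(f)$ be the least $\kappa\geq 1$ such that $f/\kappa\le g\le f$ for some monotone submodular $g$.

**Lemma 1.** *A reward $f$ is $\epsilon$-nearly submodular if and only if $1/\epsilon^2\ge\kappa(f)$.*

*Proof:* After rescaling, the definition asks for a submodular $g$ with $\epsilon^2f\le g\le f$. The function $X\mapsto\min_{Y\supseteq X}g(Y)$ is monotone and submodular. It obeys the same bounds because $f$ is monotone. $\Box$

### 2.4. Matroid Intersection Rewards

Given two matroids on $\Omega$, their *intersection reward* $f(X)$ is the largest size of a subset of $X$ independent in both. Its *rank* is $r=f(\Omega)\ge1$. Our goal is to find the largest possible $\kappa(f)$ as a function of $r$.

Edmonds' theorem [10] states that $f(X)=\min_{Y\subseteq X}(\mathrm{rk}_1Y+\mathrm{rk}_2(X\setminus Y))$. Hence, for non-negative submodular $g$,
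$$g\le\min\{\mathrm{rk}_1,\mathrm{rk}_2\}\quad\Longrightarrow\quad g\le f.\tag{2}$$

Deleting an element that is a loop in either matroid does not change $\kappa$. So an example on any ground set fits the model: take its elements as items, let $O=\{0,1\}$, and make every $(e,0)$ a loop.

Our examples live on products $M_1\times M_2$ of two matroids, whose elements we call *cells*. The $i$-th rank of a set of cells is the rank of its projection to $M_i$. For $A_i\subseteq M_i$, put
$$Z(A_1,A_2)=(A_1\times M_2)\cup(M_1\times A_2).$$
Then $f(Z(A_1,A_2))\le\mathrm{rk}A_1+\mathrm{rk}A_2$.

## 3. Analysis on Adaptivity Gap

Given $\pi$, the non-adaptive policy $\sigma_\pi$ of [1][3] draws virtual states $y'$ and picks the items that $\pi$ would pick under $y'$. The following is the case of two matroids in [2, Theorem 4.2], applied to each reward separately. We include the short proof for completeness.

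**Theorem 1** ([2]). *If $\mathcal F$ consists of intersection rewards, then $\mathcal U(\sigma_\pi,\mathcal F)\ge\frac14\mathcal U(\pi,\mathcal F)$.*

*Proof:* Fix $f\in\mathcal F$ and build a common independent set $G$ greedily. Whenever the virtual run picks $e$, offer $(e,y_e)$ and $(e,y'_e)$ in random order. By symmetry, the true offers contribute half of $\mathbb E|G|$, so $\mathcal U(\sigma_\pi,f)\ge\mathbb E|G|/2$. The set $G$ is maximal among the offered pairs, so it has at least half the maximum size. Thus $\mathbb E|G|\ge\mathcal U(\pi,f)/2$. $\Box$

By Lemma 1, the best bound that [1, Theorem 1] gives for a reward $f$ is $2\kappa(f)$. We now determine how large this can be.

## 4. Submodular Approximation for Linear Matroids

We begin with the linear case. The upper bound uses generic projections and tensor products, in the manner of [7].

**Theorem 2.** *If the two matroids are representable over fields of the same characteristic, then $\kappa(f)\le\lceil\sqrt r\rceil$.*

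*Proof:* Represent the matroids by vectors $a_1(e)$ and $a_2(e)$ over one infinite field $\mathbb F$, and let $d=\lceil\sqrt r\rceil$. For linear maps $P_1,P_2$ into $\mathbb F^d$, put $\tau(e)=P_1a_1(e)\otimes P_2a_2(e)$.

Let $I$ be a common independent set. Since $|I|\le d^2$, some choice of the maps sends $I$ to distinct standard basis tensors. So some maximal minor of $(\tau(e))_{e\in I}$ is a nonzero polynomial in the entries of $P_1,P_2$. There are finitely many $I$, so one choice makes all the families $(\tau(e))_{e\in I}$ independent.

Let $g(X)=\dim\mathrm{span}\,\tau(X)/d$. Then $g$ is monotone and submodular, and $g\ge f/d$. Also $\dim\mathrm{span}\,\tau(X)\le d\cdot\mathrm{rk}_iX$ for both $i$, so $g\le f$ by (2). $\Box$

For lower bounds we adapt the averaging argument of [6].

**Lemma 2.** *Let each of $M_1,M_2$ be a free matroid or a finite vector space, of rank $r$. Let $C$ be a nonempty set of cells. Suppose that for each $e\in C$ there are flats $A_1,A_2$ of total rank at most $t$ with $C\setminus Z(A_1,A_2)=\{e\}$. Then*
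$$\kappa(f)\ge\frac{r}{t+rf(C)/|C|}.$$

*Proof:* Let $g$ be monotone and submodular with $f/\kappa\le g\le f$. By averaging, assume that $g$ is invariant under the automorphisms of each $M_i$. By (1), some $e\in C$ has $g(e|C-e)\le f(C)/|C|$. The same bound holds for $g(e|Z)$, where $Z=Z(A_1,A_2)$ belongs to $e$. The automorphisms preserving $A_1$ and $A_2$ act transitively on the cells outside $Z$, so the bound holds for every cell. For a common independent set $I$ of size $r$, (1) gives $r/\kappa\le g(I)\le t+rf(C)/|C|$. $\Box$

Part (a) below is essentially contained in [6]. Part (b) uses the two-prime polynomial method of [11][12].

**Theorem 3.** *(a) The maximum matching size on edge sets of $K_{r,r}$ has $\kappa\ge\sqrt r/2$.*

*(b) There are a binary and a ternary matroid whose intersection reward has rank $r$ and $\kappa\ge r\exp(-O(\sqrt{\log r\log\log r}))$.*

*Proof:* (a) Take two free matroids, and let $C$ consist of $d=\lceil\sqrt r\rceil$ cells in one row. Apply Lemma 2 with $f(C)=1$ and $t=d-1$.

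(b) Let $h$ be least with $h^h\ge r$. Choose a power $Q_1$ of $2$ and a power $Q_2$ of $3$ in $(\sqrt h,3\sqrt h]$. For a word $x\in[h]^h$, form the $0/1$ vector that records which assignments to at most $3\sqrt h$ coordinates agree with $x$. Its length is at most $s=(h^2+1)^{3\sqrt h}$, and $s\le r$ for large $r$. Reading it modulo $2$ and modulo $3$ gives a cell of $\mathbb F_2^r\times\mathbb F_3^r$. Let $C$ be the set of these cells.

Fix a word $y$, and let $\delta$ be the Hamming distance from $x$ to $y$. The number $\binom\delta j$ is a sum of indicators that depend on $j$ coordinates of $x$. So $\sum_{j<Q_i}(-1)^j\binom\delta j$ is an integer linear form in the vector of $x$. It equals $1$ for $\delta=0$ and $\pm\binom{\delta-1}{Q_i-1}$ otherwise. By Lucas' theorem it vanishes in the $i$-th field unless $Q_i\mid\delta$.

Since $Q_1Q_2>h$, one of the two forms vanishes at each $x\ne y$. Their kernels in the occupied coordinates satisfy Lemma 2 with $t=2s$ and $f(C)\le s$. Hence $\kappa\ge r/(3s)$. $\Box$

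## 5. Two Bounds for General Matroids

Both bounds rely on the following form of the truncation idea of Balcan and Harvey [13].

**Lemma 3.** *Let $\Lambda$ be a finite lattice, $\Lambda_0\subseteq\Lambda$ and $R>0$. Let $\Psi$ be submodular on the product lattice $2^\Omega\times\Lambda$ and monotone in its first argument. Suppose that $J\vee J'$ and $J\wedge J'$ lie in $\Lambda_0$ whenever $J,J'\in\Lambda_0$ and $\Psi(\emptyset,J),\Psi(\emptyset,J')<R$. Then*
$$\rho(X)=\min\Big\{R,\ \min_{J\in\Lambda_0}\Psi(X,J)\Big\}$$
*is monotone and submodular.*

*Proof:* Monotonicity is clear, and it gives the submodular inequality for $X,X'$ if either has value $R$. Otherwise take minimizers $J,J'$. Their join and meet lie in $\Lambda_0$, and we use them for $X\cup X'$ and $X\cap X'$. $\Box$

If also $\rho(\emptyset)=0$, all values are integers, and adding an element raises $\Psi$ by at most one, then $\rho$ is a matroid rank function.

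### 5.1. An $O(r/\log\log r)$ Upper Bound

The idea is to measure unions of low-rank flats by inclusion-exclusion. We let the weights fall so quickly with the rank that the correction terms stay small.

**Theorem 4.** *Every intersection reward of rank $r$ has $\kappa(f)=O(r/\log\log r)$.*

*Proof:* Assume that there are no loops and that $r$ is large. Let $s=\lfloor\frac13\log_2\log_2r\rfloor$. Let $\mathcal L$ be the set of pairs $B=(A_1,A_2)\ne(\Omega,\Omega)$, where $A_i$ is $\Omega$ or a flat of rank at most $s$ in the $i$-th matroid. Order $\mathcal L$ by inclusion, so that meets are coordinatewise intersections. The *height* of $B$ is the sum of its two ranks, counting $\Omega$ as rank $s+1$. A pair of height $j$ has weight $D_j$, where
$$D_{2s+1}=1/s,\qquad D_{j-1}=D_j^2/16.$$
Then $D_0=16(16s)^{-2^{2s+1}}$, so $2s/D_0\le r$.

Let ${\downarrow}B=\{B':B'\le B\}$. By Möbius inversion there is a signed measure $\mu$ on $\mathcal L$ such that $\mu({\downarrow}B)$ is the weight of $B$, for every $B$. For a down-set $J$, let $c(J)$ be the total weight of its maximal elements. We claim that
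$$c(J)\le8\quad\Longrightarrow\quad c(J)/2\le\mu(J)\le c(J).\tag{3}$$

We use induction on $|J|$. List the maximal elements $B_1,B_2,\dots$ by non-increasing height. Let $J_k$ be the down-set generated by the meets $B_k\wedge B_l$ with $l<k$. Then
$$\mu(J)=\sum_k\big(\mu({\downarrow}B_k)-\mu(J_k)\big).$$
If $B_k$ has height $j$, then $k\le8/D_j$, and each of these meets has height below $j$. So $c(J_k)\le8D_{j-1}/D_j=D_j/2$. (If $j=0$, then $J_k$ is empty.) By induction $0\le\mu(J_k)\le D_j/2$, which proves (3).

Let $\Lambda$ be the lattice of down-sets, $\Lambda_0=\{J:c(J)\le8\}$ and $R=1$. With $B_e=(\mathrm{cl}_1e,\mathrm{cl}_2e)$, define
$$\Psi(X,J)=\mu(J)+|\{e\in X:B_e\notin J\}|.$$
This is a modular function plus a directed cut function, so it is submodular.

Suppose that $J,J'\in\Lambda_0$ have measure below $1$. By (3), $c(J),c(J')<2$, so $c(J\cup J')<4$. Each maximal element of $J\cap J'$ is a meet $B\wedge B'$ of maximal elements of $J$ and $J'$. The meets equal to $B$ or $B'$ have total weight at most $4$. Charge every other meet to whichever of $B,B'$ has smaller height, breaking ties arbitrarily. An element of height $j$ is charged at most $(2/D_j)D_{j-1}=D_j/8$. Hence $c(J\cap J')\le5$, and Lemma 3 applies.

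Put $g=s\rho$. By (3), $g(\emptyset)=0$. If $\mathrm{rk}_1X\le s$, the down-set ${\downarrow}(\mathrm{cl}_1X,\Omega)$ shows that $g(X)\le1$. In all cases $g(X)\le s$. Thus $g\le\mathrm{rk}_1$, and likewise $g\le\mathrm{rk}_2$, so $g\le f$ by (2).

Finally, let $I$ be a common independent set. Each $B\in\mathcal L$ lies above $B_e$ for at most $s$ elements $e\in I$. By (3), $\Psi(I,J)\ge|I|D_0/(2s)\ge|I|/r$ for all $J\in\Lambda_0$. Therefore $g\ge(s/r)f$. $\Box$

### 5.2. An $\Omega(r/\log\log r)$ Lower Bound

We start from an $r\times r$ grid of cells. In each round we bound the value of $g$ on an $n\times n$ grid by its value on a $\sqrt n\times\sqrt n$ grid, at the price of contracting a flat of constant rank in each matroid. After $O(\log\log r)$ rounds, what remains is covered by two flats of rank $O(\log\log r)$. The symmetry used in Lemma 2 is no longer available, so we replace it by gluing many copies of a matroid together.

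**Gluing matroids.** An *embedding* is a map between matroids that preserves the rank of every set. It may identify parallel elements, or loops. When an embedding $N\to M$ is fixed, we say that $M$ *extends* $N$ and keep the names of the elements. A matroid is *modular* if every two flats satisfy the submodular inequality with equality. Vector spaces, free matroids and their direct sums are modular.

Consider a finite simple graph with a matroid $W_w$ at each vertex $w$. Each edge $a$ carries a modular matroid $T_a$, embedded in the matroids at both ends. A path with edges $a_1,\dots,a_\ell$ *leaks* if there are flats $U_j\subseteq T_{a_j}$ of positive rank such that, for each $j<\ell$, $U_{j+1}\subseteq\mathrm{cl}(U_j)$ at the vertex between $a_j$ and $a_{j+1}$.

**Lemma 4.** *Suppose that all degrees are at most $\Delta$, where $\Delta\ge2$, and all ranks are at most a positive integer $R$. Suppose that no path with five edges leaks and that the girth exceeds $2R\Delta^5$. Then all $W_w$ embed in one matroid so that the two resulting embeddings of each $T_a$ coincide.*

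*Proof:* Let $\Omega$ be the disjoint union of the $W_w$. Let $\Lambda$ consist of all choices $U=(U_a)$ of a flat in each $T_a$, and put
$$\Psi(X,U)=\sum_w\mathrm{rk}\Big((X\cap W_w)\cup\bigcup_{a\ni w}U_a\Big)-\sum_a\mathrm{rk}\,U_a.$$
This is submodular because each $T_a$ is modular. The *support* of $U$ is the set of edges with $\mathrm{rk}\,U_a>0$. Let $\Lambda_0$ consist of the $U$ whose support has at most $2R\Delta^5$ edges.

Such a support is a forest. Root its trees arbitrarily, and subtract each $\mathrm{rk}\,U_a$ from the term of the child end of $a$. This writes $\Psi$ as a sum of non-negative integer terms, one for each vertex. Call a vertex *active* if its term is positive when $X=\emptyset$. The root of every nontrivial tree is active.

At an inactive vertex, the flat on the parent edge spans the flats on the child edges. Since no five-edge path leaks, each support edge has an active vertex among the four nearest vertices above it. So the support has at most $\Delta^5\Psi(\emptyset,U)$ edges. Lemma 3 therefore applies and gives a matroid rank function $\rho$.

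For $X\subseteq W_w$, rooting at $w$ gives $\Psi(X,U)\ge\mathrm{rk}X$, with equality for empty support. So $W_w$ is embedded. For $z\in T_a$, take $U_a=\mathrm{cl}(z)$ and all other flats of rank zero. This shows that the two copies of $z$ are parallel or are both loops. Identifying parallel elements, and loops, completes the proof. $\Box$

For a single edge, Lemma 4 is the known fact that two matroids can be glued along a common modular restriction [14]. We use this case freely.

**A reduction step.** A *configuration* $\mathcal C=(N_1,S_1,N_2,S_2)$ consists of two matroids $N_i$ and nonempty sets $S_i\subseteq N_i$ of non-loops. A *host* for $\mathcal C$ is a pair of matroids $M_1,M_2$ with a finite list of pairs of embeddings $\phi_i:N_i\to M_i$. Repetitions are allowed, so any distribution with rational probabilities can serve as a list.

A set function $g$ on $M_1\times M_2$ is *$\beta$-bounded* if it is non-negative, monotone and submodular, and
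$$g(Z(A_1,A_2))\le\beta+\mathrm{rk}A_1+\mathrm{rk}A_2\quad\text{for all }A_1,A_2.$$
We do not require $g(\emptyset)=0$. Averaging over the list, define
$$\gamma(\mathcal C,\beta)=\inf_{\text{hosts}}\ \sup_{g\ \beta\text{-bounded}}\ \mathbb E\,g\big(\phi_1(S_1)\times\phi_2(S_2)\big).$$
Clearly $\gamma(\mathcal C,\beta)\le\beta+|S_1|$.

A *template* with $L$ points and thickness $t$ is a matroid $K$ with pairwise independent elements $v_1,\dots,v_L$ and the following data for each $p\in[L]$:

- a finite vector space $T_p=Q_p\oplus V_p$ embedded in $K$, with $\dim Q_p\le t$;
- vectors $u_{p1},\dots,u_{pL}\in V_p$ with $u_{pp}=v_p$ and $v_l\in\mathrm{cl}(Q_p\cup\{u_{pl}\})$ for all $l$.

Thus $u_{pl}$ stands in for $v_l$ once $Q_p$ is contracted.

**Lemma 5.** *Let $K^1,K^2$ be templates with $L$ points and thickness $t$, and let $\mathrm{rk}K^2\le t$. Let $\mathcal C$ and $\mathcal C^p=(N_1^p,S_1^p,N_2^p,S_2^p)$, $p\in[L]$, be configurations such that $N_i^p$ extends $N_i$. Suppose that for all $i,p$ and $x\in S_i$ there is an embedding $\psi^i_{px}:V^i_p\to N_i^p$ sending $v_p^i$ to $x$. Suppose also that, for all $l\ne p$ and $(x_1,x_2)\in S_1\times S_2$,*
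$$u^2_{pl}=0\quad\text{or}\quad\big(\psi^1_{px_1}(u^1_{pl}),\,\psi^2_{px_2}(u^2_{pl})\big)\in S_1^p\times S_2^p.\tag{4}$$
*Then*
$$\gamma(\mathcal C,\beta)\le\max_p\gamma(\mathcal C^p,\beta+4t+4)+\frac{|S_1||S_2|(\beta+t)}{L}.$$

*Proof:* Fix any host $(M_1^p,M_2^p)$ for each $\mathcal C^p$. A *slot* of type $p$ is a triple $c=(\phi,x_1,x_2)$, where $\phi$ is an entry of the list of that host and $(x_1,x_2)\in S_1\times S_2$. Let $n_p$ be the number of such slots.

*Step 1: attach a copy of $T_p$ for each slot.* Fix $p$ and $i$, and omit $i$ from the template data. For each slot $c$, let $P_c=Q_c\sqcup\{z_c\}$, where $Q_c$ is a copy of $Q_p$ and $z_c$ is a non-loop. Let $P$ be the direct sum of the $P_c$, truncated to rank at most $2t+2$. The truncation does not affect the union of any two $P_c$.

Let $\mathbb F$ be the field of $T_p$. Choose a finite extension $\mathbb F'$ and an $\mathbb F$-linear map $\lambda:T_p\to\mathbb F'$ with kernel exactly $\mathbb Fv_p$. Start from $M_i^p\sqcup P$. For each slot $c$ in turn, glue on the $\mathbb F'$-space $(T_p\otimes\mathbb F')\oplus\mathbb F'z_c$ along the modular matroid $V_p\sqcup Q_p\sqcup\{z_c\}$. Here $V_p$ is embedded in $M_i^p$ by $\phi_i\psi^i_{px_i}$, and $Q_p$ is identified with $Q_c$. Call the result $W_i^p$.

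The map $\chi_c(v)=v+\lambda(v)z_c$ embeds $T_p$ in $W_i^p$, since it preserves $\mathbb F$-linear relations and its first component preserves independence. It satisfies
$$\chi_c(v_p)=\phi_i(x_i),\qquad\chi_c(Q_p\cup\{u\})\subseteq\mathrm{cl}\big(P+\phi_i\psi^i_{px_i}(u)\big)\quad(u\in V_p).\tag{5}$$

Let $c\ne c'$ and $v\notin\mathbb Fv_p$. Then $z_c\in\mathrm{cl}(M_i^p\cup Q_c\cup\{\chi_c(v)\})$, whereas $z_c\notin\mathrm{cl}(M_i^p\cup Q_c\cup P_{c'})$. So $\chi_c(v)$ lies outside $\mathrm{cl}(M_i^p\cup P_{c'})$, a flat that contains $\chi_{c'}(T_p)$. We conclude that
$$c\ne c'\ \text{ and }\ \chi_c(v)\in\mathrm{cl}\,\chi_{c'}(T_p)\quad\Longrightarrow\quad v\in\mathbb Fv_p.\tag{6}$$

*Step 2: glue along a graph.* Take a finite bipartite graph with *template vertices* on one side and *host vertices* on the other. Each host vertex has a type $p$, and its edges correspond bijectively to the $n_p$ slots of that type. Each template vertex has exactly one neighbor of each type.

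Such graphs exist with arbitrarily large girth. Indeed, the free product of the cyclic groups $\mathbb Z_{n_p}$ is residually finite [15]. Take a finite quotient in which no short nonempty reduced word is trivial. Use its elements as template vertices and the left cosets of the $p$-th factor as host vertices of type $p$, with adjacency given by membership.

For each $i$, put $K^i$ at the template vertices and $W_i^p$ at the host vertices of type $p$. An edge with slot $c$ carries $T_p^i$, embedded in $W_i^p$ by $\chi_c$.

A leaking path with five edges would contain four consecutive edges whose inner vertices are a host vertex of type $p$, a template vertex, and a host vertex of type $p'\ne p$. Let $U_1,\dots,U_4$ be their flats. By (6), $U_2$ is spanned by $v_p$. Then $U_3$ and $U_4$ have rank one, so $U_3\subseteq\mathrm{cl}(U_4)$ as well. By (6) again, $U_3$ is spanned by $v_{p'}$. This makes $v_p$ and $v_{p'}$ parallel in $K^i$, a contradiction.

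Lemma 4, applied to the same graph for $i=1,2$, now gives matroids $M_1,M_2$. Choose uniformly a type $p$, then a host vertex $w$ of that type, then an entry $\phi$ of the $p$-th list. The compositions $N_i\to N_i^p\to M_i^p\to M_i$, the last taken at $w$, make $(M_1,M_2)$ a host for $\mathcal C$.

*Step 3: average.* Let $g$ be $\beta$-bounded on $M_1\times M_2$. At a template vertex $k$, let $e_{kl}$ be the image of $(v_l^1,v_l^2)$. Put $C_k=\{e_{k1},\dots,e_{kL}\}$ and $\delta_{kp}=g(e_{kp}|C_k-e_{kp})$. By (1),
$$\sum_p\delta_{kp}\le g(C_k)\le\beta+t.\tag{7}$$

At a host vertex $w$ of type $p$, let $P_1,P_2$ be the images of the two matroids $P$. For $X\subseteq M_1^p\times M_2^p$, define
$$\widehat X=\big(M_1\times\mathrm{cl}P_2\big)\cup\bigcup_{(x,y)\in X}\mathrm{cl}(P_1+x)\times\mathrm{cl}(P_2+y),\qquad g_w(X)=g(\widehat X).$$
The map $X\mapsto\widehat X$ preserves unions, so $g_w$ is monotone and submodular. The map also sends $Z(A_1,A_2)$ into $Z(\mathrm{cl}(P_1\cup A_1),\mathrm{cl}(P_2\cup A_2))$. Hence $g_w$ is $(\beta+4t+4)$-bounded.

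Let $X=\phi_1(S_1^p)\times\phi_2(S_2^p)$, and let $k=k(x_1,x_2)$ be the neighbor of $w$ at the slot $(\phi,x_1,x_2)$. By (5), $e_{kp}$ is the image of $(x_1,x_2)$. By (4), (5) and the definition of a template, $C_k-e_{kp}\subseteq\widehat X$. So, by (1), the image of $S_1\times S_2$ has value at most
$$g_w(X)+\sum_{(x_1,x_2)\in S_1\times S_2}\delta_{k(x_1,x_2),p}.$$
For each $p$, a uniform host vertex and a uniform slot determine a uniform template vertex. By (7), the sum therefore has expectation at most $|S_1||S_2|(\beta+t)/L$. Choosing nearly optimal hosts for the $\mathcal C^p$ bounds the expectation of $g_w(X)$ and proves the lemma. $\Box$

**Two constructions.** From now on $q=2^h\ge512$. We do not optimize constants. The first construction combines the low $2$-rank of point-hyperplane incidence matrices [16] with a random set that meets every half-dimensional subspace in few points, as in [17].

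**Lemma 6.** *Let $L=q^{128}$. There are an $\mathbb F_q$-space $K^1$ of dimension at most $q^{10}$ and a matroid $K^2$ of rank $3075$ with the following properties. Each $K^i$ has pairwise independent elements $v_1^i,\dots,v_L^i$ and hyperplanes $H_p^i\not\ni v_p^i$. Whenever $l\ne p$, either $v_l^1\in H_p^1$ or $v_l^2\in H_p^2$.*

*Proof:* Let $s=1025$, and draw $x_1,\dots,x_L$ independently and uniformly from $\mathbb F_q^{512}$. Two of them coincide with probability at most $q^{-256}$. Some subspace of dimension $256$ contains $s$ of them with probability at most $q^{512\cdot256}L^sq^{-256s}=q^{-128}$. Fix a choice for which neither happens, and a nondegenerate alternating form $\langle\cdot,\cdot\rangle$.

With powers taken coordinatewise, put
$$v_l^1=\big(1,\ x_l,\ x_l\otimes x_l^2\otimes x_l^4\otimes\dots\otimes x_l^{2^{h-1}}\big).$$
These vectors are pairwise independent and lie in a space $K^1$ of dimension $513+q^9\le q^{10}$. In characteristic two,
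$$1-\langle x_l,x_p\rangle^{q-1}=1-\prod_{0\le j<h}\langle x_l,x_p\rangle^{2^j}$$
is a linear form in $v_l^1$. Its kernel $H_p^1$ contains $v_l^1$ exactly when $\langle x_l,x_p\rangle\ne0$. In particular it avoids $v_p^1$.

Let $B_p$ consist of the indices $l\ne p$ with $\langle x_l,x_p\rangle=0$, together with $3s$ new elements that belong to no other $B_{p'}$. The ground set of $K^2$ is $[L]$ with all the new elements, and $v_l^2=l$. Write $B_J=\bigcap_{p\in J}B_p$, with $B_\emptyset=K^2$. Two subspaces of dimension above $256$ cannot be orthogonal, so $|B_J|<s$ whenever $|J|\ge s$. Define
$$\Phi(X,J)=3s-|J|+|X\setminus B_J|,\qquad\mathrm{rk}X=\min\Big\{|X|,\ \min_{|J|\le s}\Phi(X,J)\Big\}.$$
This function vanishes on $\emptyset$ and has increments in $\{0,1\}$. Counting element by element gives
$$\Phi(X,J)+\Phi(X',J')\ge\Phi(X\cap X',J\cup J')+\Phi(X\cup X',J\cap J'),$$
$$|X|+\Phi(X',J')\ge|X\cap X'|+\Phi(X\cup X',J').$$
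If $s<|J\cup J'|\le2s$, then $\Phi(X\cap X',J\cup J')\ge|X\cap X'|$. Hence $\mathrm{rk}$ is submodular in all cases, and it defines a matroid.

This matroid has rank at most $3s$, and all sets of size at most $2s$ are independent. Taking $J=\{p\}$ gives $\mathrm{rk}B_p\le3s-1$. On the other hand $\mathrm{rk}(B_p+p)=3s$: the sets $J\subseteq\{p\}$ give the value $3s$, and for every other $J$ the set $B_J$ misses the $3s$ new elements of $B_p$. So $H_p^2=\mathrm{cl}B_p$ is a hyperplane avoiding $p$. $\Box$

The second construction places many points on curves that otherwise run through a small common set. Let $\nu(\xi)=(1,\xi,\dots,\xi^{259})\in\mathbb F_q^{260}$. As in [13], the proof uses a random lossless expander.

**Lemma 7.** *Let $A$ be an $\mathbb F_q$-space of dimension at most $q^{10}$, and let $S$ be a set of at most $q^{128}$ nonzero vectors of $A$. Some matroid extending $A$ has a set $S'$ of at most $q^{15}$ non-loops and, for each $x\in S$, an embedding $\psi_x$ of $\mathbb F_q^{260}$ such that $\psi_x(\nu(0))=x$ and $\psi_x(\nu(\xi))\in S'$ for all $\xi\ne0$.*

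*Proof:* Give each $\xi\ne0$ its own palette of $q^{14}$ colors. Color each pair $(x,\xi)\in S\times\mathbb F_q^*$ independently and uniformly from the palette of $\xi$. Expose the colors belonging to $m\le q^{12}$ given points one at a time. The probability that at least $129m$ of them repeat an earlier color is at most
$$\binom{mq}{129m}\Big(\frac m{q^{14}}\Big)^{129m}\le q^{-129m}.$$
There are at most $q^{128m}$ choices of the points, so some coloring avoids all these events. Fix it, and note that a single point has no repeats.

For a set $Y$ of colors, let $k_x$ count the pairs $(x,\xi)$ with color in $Y$. Then
$$\sum_{x\in F}k_x\le|Y|+258(|F|-1)\qquad(F\subseteq S,\ 1\le|F|\le q^{12}).\tag{8}$$

Let $\Lambda$ be the lattice of sets of colors, and let $\Lambda_0$ consist of those of size at most $2q^{11}$. For $Y\in\Lambda_0$, let $F_Y=\{x:k_x\ge260\}$. Then $|F_Y|<q^{12}$, since otherwise a subset of size $q^{12}$ would violate (8). Put
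$$\theta(Y)=|Y|-\sum_{x\in F_Y}(k_x-259).$$
By (8), $\theta(Y)\ge|F_Y|$. Also $\theta(Y)\ge|Y|-(q-1)|F_Y|$. Together these give $\theta(Y)\ge|Y|/q$.

Let $\Omega=A\oplus\bigoplus_{x\in S}\mathbb F_q^{259}$. For $a\in\mathbb F_q$ and $b\in\mathbb F_q^{259}$, let $\psi_x(a,b)$ be $ax$ plus the vector $b$ placed in the summand of $x$. Let $G_Y$ be the set of vectors $\psi_x(\nu(\xi))$ for which $(x,\xi)$ has color in $Y$. The function
$$\Psi(X,Y)=\dim\mathrm{span}(X\cup G_Y)-\sum_xk_x+|Y|$$
is submodular. Any $259$ of the vectors $(\xi,\dots,\xi^{259})$ with $\xi\ne0$ are independent. So, for $Y\in\Lambda_0$ and $X\subseteq A$,
$$\Psi(X,Y)\ge\dim\mathrm{span}X+\theta(Y).$$
For $X$ in the image of $\psi_{x_0}$, we similarly get
$$\Psi(X,Y)\ge\dim\mathrm{span}X+|Y|-k_{x_0}-\sum_{x\in F_Y-x_0}(k_x-259)\ge\dim\mathrm{span}X,$$
where the last step is (8) for $F_Y+x_0$.

In particular $\Psi(\emptyset,Y)\ge|Y|/q$, so Lemma 3 with $R=q^{10}$ gives a matroid on $\Omega$. The last two displays, together with the choice $Y=\emptyset$, show that the inclusion of $A$ and all $\psi_x$ are embeddings. For a single color $y$, we have $\Psi(G_{\{y\}},\{y\})\le1$. So vectors of the same color are parallel, and identifying parallel elements gives $S'$. $\Box$

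**One round.** Let $\gamma(n_1,n_2,\beta)$ be the supremum of $\gamma(\mathcal C,\beta)$ over all configurations with $|S_i|\le n_i$. It is symmetric in $n_1,n_2$.

**Lemma 8.** *There is an absolute constant $b$ such that, for $n\le q^{30}$ and $\beta\ge0$,*
$$\gamma(q^{30},n,\beta)\le\gamma(q^{15},n,\beta+b)+2(\beta+b)/q.$$

*Proof:* Let $t=\binom{160\cdot260}{160}$ and $b=8t+8$. We apply Lemma 5 twice.

Both times, the second template comes from a matroid $K^2$ of rank at most $t$ with pairwise independent points $v_l^2$ and hyperplanes $H_p^2\not\ni v_p^2$. For each $p$, take a basis of $H_p^2$, add $v_p^2$, and glue on a binary vector space $T_p^2$ along this basis. This does not raise the rank. Let $Q_p^2$ be spanned by the basis of $H_p^2$, and let $V_p^2=\{0,v_p^2\}$. Put $u_{pl}^2=0$ if $v_l^2\in H_p^2$, and $u_{pl}^2=v_p^2$ otherwise. Let $N_2^p$ be $N_2$ with a loop added, and let $S_2^p=S_2$. Condition (4) then becomes
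$$\psi^1_{px}(u^1_{pl})\in S_1^p\quad\text{whenever }l\ne p\text{ and }v_l^2\notin H_p^2.\tag{9}$$

*First application: lower the rank of $S_1$.* Take the matroids of Lemma 6. Make $K^1$ a template with $Q_p^1=0$, $V_p^1=K^1$ and $u_{pl}^1=v_l^1$. To form $N_1^p$, start from $N_1\sqcup H_p^1$. For each $x\in S_1$, glue on a copy of $K^1$ along $H_p^1\sqcup\{v_p^1\}$, sending $v_p^1$ to $x$. This copy defines $\psi^1_{px}$.

Let $S_1^p$ be a nonempty set of at most $q^{128}$ nonzero vectors of $H_p^1$ that includes every $v_l^1\in H_p^1$. Then (9) holds by Lemma 6. The error term in Lemma 5 is at most $q^{60-128}(\beta+t)$.

*Second application: lower the size of $S_1$.* We now have a configuration in which $|S_1|\le q^{128}$ and $S_1$ lies in an $\mathbb F_q$-space $A$ of dimension at most $q^{10}$, embedded in $N_1$. Glue on the matroid of Lemma 7 along $A$. For every $p$, let $N_1^p$ be the result and let $S_1^p=S'$.

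Take $L=q^{160}$ and index the points by $\mathbb F_q^{160}\cong\mathbb F_{q^{160}}$. The field norm $\mathrm{Nm}$ to $\mathbb F_q$ is a polynomial of degree $160$ in the coordinates. It is onto and vanishes only at zero. Let $v_l^1\in K^1=\mathbb F_q^t$ list the values at $l$ of all monomials of degree at most $160\cdot259$. These vectors are pairwise independent. For each $p$, there is a linear map $K^1\to\mathbb F_q^{260}$ with
$$v_l^1\longmapsto\nu(\mathrm{Nm}(l-p))\quad\text{for all }l.$$
It is onto because $q\ge260$. Let $Q_p^1$ be its kernel. Let $V_p^1$ be a complement containing $v_p^1$, identified with $\mathbb F_q^{260}$ by this map.

Put $u_{pl}^1=\nu(\mathrm{Nm}(l-p))$ and $\psi^1_{px}=\psi_x$. By Lemma 7, $\psi_x(v_p^1)=x$ and $\psi_x(u_{pl}^1)\in S'$ for all $l\ne p$. So (9) holds when $K^2$ is the uniform matroid of rank two on $L$ points, with any point other than $v_p^2$ as $H_p^2$. The error term is at most $q^{158-160}(\beta+5t+4)$.

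The two applications raise $\beta$ by $b$, and each error is at most $(\beta+b)/q$. $\Box$

Iterating Lemma 8 gives our main result.

**Theorem 5.** *The supremum of $\kappa(f)$ over intersection rewards of rank $r$ is $\Theta(r/\log\log r)$.*

*Proof:* The upper bound is Theorem 4. For the lower bound, let $q_j=2^{2^j}$ and $\gamma_j(\beta)=\gamma(q_j^{30},q_j^{30},\beta)$. Since $q_j^{15}=q_{j-1}^{30}$, applying Lemma 8 in each coordinate gives, for $j\ge4$,
$$\gamma_j(\beta)\le\gamma_{j-1}(\beta+2b)+4(\beta+2b)/q_j.$$
Let $k\ge3$ be least with $q_k^{30}\ge r$. Using $\gamma_3(\beta)\le\beta+q_3^{30}$, we obtain
$$\gamma_k(0)\le q_3^{30}+2bk+8bk\sum_{j\ge4}\frac1{q_j}=O(\log\log r).$$

Let $N_1,N_2$ be free matroids of rank $r$, with $S_i=N_i$. Choose a host on which every $0$-bounded function has average value at most $\gamma_k(0)+1$. Truncate both host matroids to rank $r$, and let $f$ be their intersection reward on $M_1\times M_2$. Every grid $\phi_1(S_1)\times\phi_2(S_2)$ in the list has reward $r$, so $f$ has rank $r$.

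If $g$ is monotone and submodular with $f/\kappa\le g\le f$, then $g$ is $0$-bounded for the host. Hence $r/\kappa\le\gamma_k(0)+1$. $\Box$

**Discussion on the value of $\epsilon$.** By Lemma 1, the best $\epsilon$ valid for all intersection rewards of rank $r$ is $\Theta(\sqrt{\log\log r/r})$. For bipartite matchings, and for matroids over a common field, it is $\Theta(r^{-1/4})$. In both cases the adaptivity gap is at most $4$ by Theorem 1. So the adaptivity gap theorem of [1] has no converse, even for rewards whose gap is bounded under every product prior and every downward-closed constraint.

## 6. Conclusion

We determined, up to constant factors, how far an intersection reward of rank $r$ can be from a submodular function. The answer is $\sqrt r$ over a common field and $r/\log\log r$ in general. The general lower bound has very large constants and ground sets, and we have not determined the worst case as a function of the number of items. The exact order for a binary and a ternary matroid also remains open.
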